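# Matching Entropic Gromov-Wasserstein with Low-Rank Couplings: Tight Bounds on the Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank couplings give Gromov-Wasserstein (GW) solvers with linear-time iterations, and experiments suggest that they can reach the loss of the entropic solver. We determine the rank that this requires. Consider symmetric costs with values in $[0,1]$ and a small regularization $\varepsilon$. Let $R(\varepsilon)$ be the least $r$ such that, on every instance, the best coupling of nonnegative rank at most $r$ has GW loss no larger than that of every fixed point of the entropic iteration. No additive error is allowed, and the number of points is unrestricted. We prove that $R(\varepsilon)$ equals $e^{\Theta(1/\varepsilon)}$ for arbitrary costs, $e^{\Theta(1/\sqrt\varepsilon)}$ for costs of negative type, and $(\Theta(1/(d^2\varepsilon)))^{d/2}$ for squared Euclidean costs in dimension $d\le c/\sqrt\varepsilon$. In particular, we construct $n$-point metrics of rank $O(\log n)$ on which three entropic iterations, at $\varepsilon=\Theta(1/\log n)$, reach vanishing loss, while every coupling of rank at most $cn$ has loss bounded below by a constant. The upper bounds concern the optimal value of the low-rank problem, not the output of a local solver.

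## 1. Introduction

**Two ways to regularize GW.** The GW problem (Mémoli, 2011) aligns two weighted point sets using only the costs within each set. The standard solver adds an entropic penalty of strength $\varepsilon$ and solves a sequence of optimal transport (OT) problems (Peyré et al., 2016). Scetbon, Peyré and Cuturi (2022), hereafter SPC, instead restrict the coupling to nonnegative rank $r$, following Forrow et al. (2019) and Scetbon et al. (2021). For costs of rank $d$, their iterations take $O(nr(r+d))$ operations.

**Does low rank match entropy?** SPC report losses similar to the entropic ones at small ranks. Vedula et al. (2024) and Houry et al. (2026) report degraded couplings. The convergence theorem of SPC concerns stationarity and does not decide the matter. We ask what any improvement of their optimizer could achieve: how large must $r$ be before a coupling as good as the entropic one exists?

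**Known approximation rates.** Earlier bounds compare each regularization with the unregularized optimum. Scetbon and Cuturi (2022) bound the error of low-rank OT by covering numbers. Beier and Eckstein (2026) obtain sharp GW quantization rates in fixed dimension. Zhang et al. (2024) bound the entropic bias of Euclidean GW. Such rates cannot show that one regularization beats the other on every instance, since the entropic coupling may be arbitrarily close to optimal.

A second line of work approximates the Gibbs kernel by low-rank or positive features (Altschuler et al., 2019; Scetbon and Cuturi, 2020; Choromanski et al., 2026). We use such expansions, but must also remove their error. We know of no earlier bound, upper or lower, on the rank needed to match the entropic GW loss exactly.

**Our contributions.** For costs with values in $[0,1]$ and small $\varepsilon$, we determine the worst-case rank needed to match every entropic fixed point.

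| Costs | Necessary and sufficient rank |
|---|---|
| Arbitrary symmetric costs, or metrics | $\exp(\Theta(1/\varepsilon))$ |
| Negative type, any dimension | $\exp(\Theta(1/\sqrt\varepsilon))$ |
| Squared Euclidean in $\mathbb R^d$, $d\le c/\sqrt\varepsilon$ | $(\Theta(1/(d^2\varepsilon)))^{d/2}$ |

The upper bounds do not depend on the number of points. For linear OT with bounded costs no such bound exists, which gives a precise sense to SPC's observation that low rank suits GW particularly well.

The lower bounds hold for ordinary matrix rank and use costs that satisfy SPC's low-rank assumption. They hold against the entropic global minimizer, and also against the actual iterates of the entropic algorithm started at the product coupling.

## 2. Background on Low-rank and Entropic GW

**The GW loss.** An instance consists of finite sets $\mathcal X,\mathcal Y$, positive probability vectors $a,b$, and symmetric matrices $A,B$ with entries in $[0,1]$. Let $\Pi$ be the set of couplings of $a$ and $b$, and $\Pi(r)$ those of nonnegative rank at most $r$. For independent pairs $(X,Y),(X',Y')$ with law $P\in\Pi$, set
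$$\mathcal Q(P)=\mathbb E\big(A(X,X')-B(Y,Y')\big)^2=\mathrm{const}-2\operatorname{tr}(P^TAPB),\qquad \text{GW-LR}^{(r)}=\min_{\Pi(r)}\mathcal Q .$$
A cost has *negative type* if it equals $|x-x'|^2$ after embedding the points in some Euclidean space. Examples are Euclidean, squared Euclidean, $\ell_1$ and tree distances.

**Entropic GW.** Let $0<\varepsilon\le1$ and $\beta=4/\varepsilon$. We write $u\otimes v=uv^T$. Exponentials and logarithms of matrices are entrywise, as are products of kernels and densities. The entropic update $T(P)$ is the unique coupling of the form
$$T(P)=(u\otimes v)\,e^{\beta APB},\qquad u,v>0 .$$
Algorithm 1 of SPC computes $P_0=a\otimes b$ and $P_{t+1}=T(P_t)$. An *entropic minimizer* is a global minimizer of $\mathcal Q(P)+\varepsilon\,\mathrm{KL}(P\,|\,a\otimes b)$. By first-order optimality it is a fixed point of $T$.

**Definition 1.** For a class of instances, $R(\varepsilon)$ is the least $r$ such that $\text{GW-LR}^{(r)}\le\mathcal Q(P)$ for every instance in the class and every fixed point $P$ of $T$.

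Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences.

**Theorem 1.** *For all sufficiently small $\varepsilon$:*

1. *For arbitrary costs, and also for metrics, $e^{c/\varepsilon}\le R(\varepsilon)\le e^{C/\varepsilon}$.*
2. *For costs of negative type, $e^{c/\sqrt\varepsilon}\le R(\varepsilon)\le e^{C/\sqrt\varepsilon}$.*
3. *For squared Euclidean costs in $\mathbb R^d$ with $1\le d\le c/\sqrt\varepsilon$,*
$$\Big(\frac{c}{d^2\varepsilon}\Big)^{d/2}\le R(\varepsilon)\le\Big(\frac{C}{d^2\varepsilon}\Big)^{d/2}.$$

**Route to the theorem.** The upper bounds are in §3 and §4, and the matching examples are in §5. Proofs are in Appendix A.

## 3. Arbitrary Costs

**Entropic couplings are mixtures.** Let $\gamma_2(h)$ be the infimum of $\max_x|f_x|\max_y|g_y|$ over Hilbert space factorizations $h(x,y)=f_x\cdot g_y$. Since $(APB)(x,y)=\mathbb E[A(x,X')B(y,Y')]$, we have $\gamma_2(APB)\le1$, whatever the ranks of $A$ and $B$.

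**Proposition 1.** *If $\gamma_2(h)\le\lambda$ and $u,v>0$, then $(u\otimes v)e^h$ is a convex combination of matrices with the same row and column sums and nonnegative rank at most $e^{C(1+\lambda)}$. Consequently, for some $r\le e^{C/\varepsilon}$, all $P\in\Pi$ and all integers $k\ge1$,*
$$T(P)\in\operatorname{conv}\Pi(r),\qquad \text{GW-LR}^{(kr)}\le\mathcal Q(T(P))+1/k .$$

**Removing the error.** The term $1/k$ appears because $\mathcal Q$ need not be concave. At a fixed point, lowering $\varepsilon$ slightly gains an amount quadratic in the gradient. We sample the kernel with an error proportional to that same gradient, so the gain pays for the error.

**Proposition 2.** *If $T(P)=P$, then $\text{GW-LR}^{(r)}\le\mathcal Q(P)$ for some $r\le e^{C/\varepsilon}$.*

**Comparison with linear OT.** Let $H$ be the Kronecker product of a Hadamard matrix of order $n/2$ with $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. Take uniform marginals and the cost $(1-H)/2$. The entropic OT plan is proportional to $e^{H/2\varepsilon}$ and gives $\mathbb EH=\tanh(1/2\varepsilon)$. Any coupling has singular values at most $1/n$, and $\|H\|_{\rm op}=\sqrt{2n}$, so rank $r$ gives $\mathbb EH\le r\sqrt{2/n}$. Thus linear OT can need rank $\Omega(\sqrt n)$ even at $\varepsilon=1$.

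## 4. Euclidean Costs

Suppose both costs have negative type. Center the embedded points, so that $|x|,|y|\le1$, and put $M_P=\mathbb E[XY^T]$. Expanding squares gives the known identities (see Zhang et al., 2024; Houry et al., 2026)
$$(APB)(x,y)=|x|^2|y|^2+4x^TM_Py+(\text{a function of }x)+(\text{a function of }y),\tag{1}$$
$$\mathcal Q(P)=\mathrm{const}-4\,\mathbb E|X|^2|Y|^2-8\|M_P\|_F^2 .\tag{2}$$
So $\mathcal Q$ is concave on $\Pi$. The singular values of $M_P$ sum to at most $\mathbb E|X||Y|\le1$.

**Any dimension.** The bound on the singular values lets us cut $T(P)$ into $e^{O(\sqrt\beta)}$ blocks, on each of which Proposition 1 applies with $\lambda=\sqrt\beta$.

**Proposition 3.** *For costs of negative type there is $r\le e^{C/\sqrt\varepsilon}$ such that, for all $P\in\Pi$, $T(P)\in\operatorname{conv}\Pi(r)$ and $\text{GW-LR}^{(r)}\le\mathcal Q(T(P))$.*

**Low dimension.** Here the compression loses nothing that the algorithm uses.

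**Proposition 4.** *Let $A$ be squared Euclidean in $\mathbb R^d$, and let $B$ have negative type. For every $P\in\Pi$ there is $P'\in\Pi(r)$ with*
$$AP'=A\,T(P),\qquad r\le\Big(C+\frac{C}{d^2\varepsilon}\Big)^{d/2}.$$
*In particular, $P'$ and $T(P)$ have the same loss and the same next iterate.*

## 5. Lower Bounds

Both examples match a space with itself, so their GW distance is zero. Each contains anchor points that the first iteration identifies by their mean cost. Later iterations identify the other points by their costs to the anchors. This strategy comes from the canonical labeling algorithm of Babai, Erdős and Selkow (1980).

**Proposition 5.** *For every sufficiently small $\varepsilon$ there is a weighted metric space of diameter at most $1$, with $n=e^{\Theta(1/\varepsilon)}$ points and $\operatorname{rank}A=O(\log n)$, such that:*

- *$\mathcal Q(P_t)\le e^{-c/\varepsilon}$ for all $t\ge3$;*
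- *every entropic minimizer has loss at most $1/1000$;*
- *every coupling of ordinary rank at most $cn$ has loss at least $1/576$.*

**Proposition 6.** *Suppose $d^2\varepsilon\le c$, and let $q=\lfloor2/(d\sqrt\varepsilon)\rfloor$. There is a weighted set of $n=q^d+2d$ points in $\mathbb R^d$, of diameter at most $1$, such that for the squared Euclidean cost:*

- *every entropic minimizer, and every $P_t$ with $t\ge2$, has loss at most $Cd\varepsilon$;*
- *if $1\le r\le(c/(d^2\varepsilon))^{d/2}$, every coupling of ordinary rank at most $r$ has loss at least $c\,r^{-2/d}/d$.*

**Proof of Theorem 1.** Propositions 2, 3 and 4 give the upper bounds. Proposition 5 gives the lower bound in part 1. In Proposition 6, the low-rank loss exceeds $Cd\varepsilon$ whenever $r\le(c'/(d^2\varepsilon))^{d/2}$, for a small absolute $c'$. This proves part 3. Taking $d$ to be a small multiple of $1/\sqrt\varepsilon$ proves part 2. ∎

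**Where linear time ends.** Rank $n^{o(1)}$ always suffices when $\varepsilon=\omega(1/\log n)$. For costs of negative type it suffices when $\varepsilon=\omega(1/\log^2n)$. Neither condition can be weakened to the corresponding $\Omega(\cdot)$.

For the first, Proposition 5 requires rank $\Omega(n)$ at $\varepsilon=\Theta(1/\log n)$. For the second, fix $\delta>0$ and $L\ge1$. In Proposition 6, take $q$ to be a large constant depending on them and let $d\to\infty$. Then $d=\Theta(\log n)$ and $\varepsilon=\Theta(1/\log^2n)$, and every coupling of rank at most $n^{1-\delta}$ has at least $L$ times the entropic loss. Once $r\ge\sqrt n$, an iteration costing $nr^2$ is already quadratic.

**Discussion.** The lower bounds apply to every method that outputs a low-rank coupling, regardless of its initialization, optimizer or factorization. The upper bounds are existence results with large constants, and do not show that mirror descent finds the coupling. For arbitrary costs we remove the additive error only at fixed points. Other iterates are covered by Proposition 1, with error $1/k$.

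# Supplementary material

## A. Proofs

The *density* of a coupling is $p=P/(a\otimes b)$. Marginals of densities are integrals against $a$ or $b$. The symbols $\langle\cdot,\cdot\rangle$, $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to the measure $a\otimes b$. A matrix is *centered* if both marginals vanish, and *additive* if it has the form $f(x)+g(y)$. *Centering* is the orthogonal projection that removes the additive part.

If $|\xi|,|\zeta|\le1$ entrywise, then $1+\xi\otimes\zeta$ has nonnegative rank at most two, because
$$1+\xi\otimes\zeta=\tfrac12(1+\xi)\otimes(1+\zeta)+\tfrac12(1-\xi)\otimes(1-\zeta).\tag{3}$$

We use three classical results. For the first two, see Vershynin (2018).

- **Grothendieck's inequality**, in dual form with $K_G<2$. If $\gamma_2(h)\le\lambda$, then $h=2\lambda\,\mathbb E[\xi\otimes\zeta]$ for some random sign vectors $\xi,\zeta$.
- **Sudakov's inequality.** A subset of Euclidean space with Gaussian width $w$ is covered by $e^{Cw^2/\rho^2}$ balls of radius $\rho$.
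- **Auerbach's lemma.** A finite-dimensional normed space has a basis of unit vectors whose dual functionals have norm one.

Let $S(h)$ be the density of the unique coupling of the form $(u\otimes v)e^h$.

**Lemma 1.** *Let $|h|,|h'|\le L$ and $K=e^{4L}$. Then $K^{-1}\le S(h)\le K$ and $\|S(h)-S(h')\|_2\le K\|h-h'\|_2$. If $h-h'$ is centered, then $\langle h-h',S(h)-S(h')\rangle\ge K^{-1}\|h-h'\|_2^2$.*

*Proof.* For $p=S(h)$, the ratio $p(x,y)p(x',y')/(p(x,y')p(x',y))$ lies in $[K^{-1},K]$. Clearing the denominator and integrating over $x',y'$ gives the first claim.

The map $S$ is smooth by the implicit function theorem. Its derivative in direction $k$ is $p(k-\bar k)$ with $\bar k$ additive. This derivative has zero marginals, so $\bar k$ is the $L^2(p)$ projection of $k$ onto the additive matrices. Hence $\|p(k-\bar k)\|_2\le K\|k\|_2$. For centered $k$,
$$\langle k,p(k-\bar k)\rangle=\|k-\bar k\|_{L^2(p)}^2\ge K^{-1}\|k\|_2^2 .$$
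Integrate along the segment from $h'$ to $h$. ∎

### A.1 Proof of Proposition 1

We first round a mixture of products without introducing bias.

**Lemma 2.** *Let $p=\theta+\mathbb E[F\otimes G]$ be the density of a coupling $P$, where $0<\theta\le1$ and $F,G$ are nonnegative random vectors. Suppose $\mathbb EF(x)^4,\ \mathbb EG(y)^4\le M^4$ for all $x,y$, with $M\ge1$. Then $P\in\operatorname{conv}\Pi(r)$ for some $r\le CM^{12}\theta^{-10}$.*

*Proof.* Set $\eta=\theta^2/(448M^2)$ and $s=\lceil4M^4/(\theta^2\eta^4)\rceil$. Let $Z=\frac1s\sum_{k\le s}F_k\otimes G_k$, using independent copies of $(F,G)$.

Each marginal entry of $Z$ has mean $1-\theta$ and variance at most $M^4/s$. It therefore exceeds $1-\theta/2$ with probability at most $\eta^4$. Let $U,V$ indicate the rows and columns where this does not happen, and put $Z'=(U\otimes V)Z$. By exchangeability,
$$\mathbb E[Z-Z']=\mathbb E[((1-U)F_1)\otimes G_1]+\mathbb E[(UF_1)\otimes((1-V)G_1)].$$
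Hölder's inequality gives $\gamma_2(\mathbb E[Z-Z'])\le2M^2\eta$, which also bounds every entry.

Write the marginals of $Z'$ as $1-\theta-e$ and $1-\theta-e'$. Then $-\theta/2\le e\le1$, and
$$\mathbb Ee(x)^2\le\mathbb E|e(x)|\le M^2/\sqrt s+2M^2\eta\le3M^2\eta .$$
The same holds for $e'$. The vectors $w=e+3\theta/4$ and $w'=e'+3\theta/4$ are positive and have a common integral $m\ge\theta/4$. Thus $Z''=Z'+w\otimes w'/m$ has both marginals equal to $1-\theta/4$ and nonnegative rank at most $s+1$.

The remainder $\Delta=p-\theta/4-\mathbb EZ''$ is centered. It differs by an additive matrix from
$$\Gamma=\mathbb E[Z-Z']-\mathbb E[e\otimes e'/m],\qquad \gamma_2(\Gamma)\le2M^2\eta+12M^2\eta/\theta\le\theta/32 .$$
By Grothendieck's inequality, $\Gamma=\frac\theta{16}\mathbb E[\xi\otimes\zeta]$ for sign vectors $\xi,\zeta$. Centering gives $\Delta=\frac\theta4\mathbb E[\xi^\circ\otimes\zeta^\circ]$, where $\xi^\circ,\zeta^\circ$ integrate to zero and are bounded by $1$. Hence
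$$p=\Big(1-\frac\theta4\Big)\,\mathbb E\Big[\frac{Z''}{1-\theta/4}\Big]+\frac\theta4\,\mathbb E[1+\xi^\circ\otimes\zeta^\circ].$$
By (3), this is a mixture of coupling densities of nonnegative rank at most $s+1$. ∎

*Proof of Proposition 1.* Normalize the matrix to mass one, and take its marginals as $a,b$. Write its density as $p=(u\otimes v)e^h$ with $\max u=1$. Since $|h|\le\lambda$, Lemma 1 gives $e^{-5\lambda}\le u\otimes v\le e^{5\lambda}$.

Write $h=8\lambda\,\mathbb E[\xi\otimes\zeta]$, where $\xi,\zeta$ have entries $\pm\frac12$. We may assume their joint law is invariant under changing both signs. We use a positive version of the random Maclaurin expansion of Kar and Karnick (2012). Let $N$ be Poisson with mean $8\lambda$, and let $(\xi_i,\zeta_i)$ be independent copies. Since $\mathbb E(1+z)^N=e^{8\lambda z}$,
$$p=\mathbb E[F\otimes G],\qquad F=u\prod_{i\le N}(1+\xi_i),\quad G=v\prod_{i\le N}(1+\zeta_i).$$

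Put $u_0=\min u$ and $v_0=\min v$. On the event $N=0$, replace $(F,G)=(u,v)$ by $(2(u-u_0),v)$ or $(2u_0,v-v_0)$, with equal probability. This lowers $\mathbb E[F\otimes G]$ by the constant $\theta=e^{-8\lambda}u_0v_0\ge e^{-13\lambda}$. All fourth moments are at most $e^{C(1+\lambda)}$, so Lemma 2 proves the first assertion.

Taking $h=\beta APB$ gives a random $P'\in\Pi(r)$ with mean $T(P)$. The average of $k$ independent copies lies in $\Pi(kr)$. Since $\mathcal Q$ is a quadratic form with coefficients in $[0,1]$, its expected loss is
$$(1-1/k)\,\mathcal Q(T(P))+\mathbb E\mathcal Q(P')/k\le\mathcal Q(T(P))+1/k.\qquad∎$$

### A.2 Proof of Proposition 2

Let $p$ be the density of $P$, let $g$ be the centering of $APB$, and put $\tau=\|g\|_2$. Then $p=S(\beta g)$. If $\tau=0$, then $P$ has rank one, so assume $\tau>0$.

A centered change $\delta$ of the density changes $\operatorname{tr}(P^TAPB)$ by $2\langle g,\delta\rangle$ plus a quadratic term of size at most $\|\delta\|_1^2$. It therefore suffices to find a low-rank coupling density $p+\delta$ with
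$$2\langle g,\delta\rangle\ge\|\delta\|_2^2 .\tag{4}$$
Set $L=\lceil C_0\beta\rceil$, $K=e^{4L}$ and $t=1/(4K^3)$, where $C_0$ is a large absolute constant.

**The gradient is a mixture of small products.** Let $\hat A(x,x')=A(x,x')-(Aa)(x')$, and define $\hat B$ similarly. Both are bounded by $1$, and $g=\hat AP\hat B^T$. In particular $|g|\le1$. By Lemma 1,
$$\sigma:=\|p-1\|_1\le\min(2,K\beta\tau).$$
Splitting $p=1+(p-1)$ gives
$$g=\alpha\otimes\alpha'+\sigma\,\mathbb E[\xi'\otimes\zeta'],\qquad \alpha=\hat Aa,\quad\alpha'=\hat Bb .$$
Here $(x',y')$ is drawn with density $|p-1|/\sigma$, and $\xi'=\operatorname{sign}(p(x',y')-1)\hat A(\cdot,x')$, $\zeta'=\hat B(\cdot,y')$. It follows that $\|\alpha\otimes\alpha'\|_2\le\tau+\sigma$.

Let $(\xi,\zeta)$ be $(\alpha/4,\alpha')$ or $(\sigma\xi'/4,\zeta')$, with equal probability. Then $g=8\,\mathbb E[\xi\otimes\zeta]$, and always
$$|\xi|\le\tfrac12,\qquad|\zeta|\le1,\qquad\|\xi\otimes\zeta\|_2\le(\tau+\sigma)/4\le K^2\tau .$$

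**Sampling a slightly colder kernel.** Let $N$ be Poisson with mean $\lambda=8(\beta+t)\le16\beta$, and let $Z=\prod_{i\le N}(1+\xi_i\otimes\zeta_i)$. Then $\mathbb EZ=e^{(\beta+t)g}$ and $e^{-N}\le Z\le e^N$. By (3), $Z$ has nonnegative rank at most $2^N$.

Also $|Z-1|\le(3/2)^N\sum_{i\le N}|\xi_i\otimes\zeta_i|$, so $\|Z-1\|_2\le3^NK^2\tau$. Therefore
$$\mathbb E\|Z-1\|_2^2\le e^{8\lambda}K^4\tau^2\le K^5\tau^2 .$$

Let $\bar Z$ be the average of $s=\lceil K^{20}\rceil$ independent copies of $Z$. By Markov's inequality, $\|\bar Z-\mathbb EZ\|_2\le2K^{-15/2}\tau$ with probability at least $3/4$. The probability that some copy has $N>L$ is at most
$$s(e\lambda/L)^L\le2e^{80L}(16e/C_0)^L<1/2 .$$

Fix an outcome where the norm bound holds and all copies have $N\le L$. Then $\bar Z$ has nonnegative rank at most $s2^L\le e^{C/\varepsilon}$, and $h=\log\bar Z$ satisfies $|h|\le L$. The logarithm is $e^L$-Lipschitz on $[e^{-L},\infty)$, so
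$$\|h-(\beta+t)g\|_2\le K^{-7}\tau .$$

**The gain exceeds the error.** The density $S(h)$ is a diagonal scaling of $\bar Z$, so it has the same nonnegative rank. Put $\delta=S(h)-p$. Applying Lemma 1 through the intermediate point $S((\beta+t)g)$ gives
$$\|\delta\|_2\le K(t+K^{-7})\tau\le2Kt\tau,\qquad\langle g,\delta\rangle\ge\frac{t\tau^2}K-K^{-6}\tau^2\ge\frac{t\tau^2}{2K}.$$
Since $4K^2t^2=t/K$, inequality (4) follows. ∎

### A.3 Proof of Proposition 3

Take a singular value decomposition $M_P=\sum_is_ie_if_i^T$, and define
$$\Phi(x)=\big(|x|^2,\ (2\sqrt{s_i}\,e_i\cdot x)_i\big),\qquad\Psi(y)=\big(|y|^2,\ (2\sqrt{s_i}\,f_i\cdot y)_i\big).$$
By (1), $T(P)$ is a diagonal scaling of $e^{\beta\Phi(x)\cdot\Psi(y)}$.

Both maps take values in the ellipsoid $\{(z_0,(2\sqrt{s_i}z_i)_i):|z|^2\le2\}$. Its Gaussian width is at most $\sqrt{10}$, since $\sum s_i\le1$. By Sudakov's inequality, it is covered by $e^{C\sqrt\beta}$ balls of radius $\beta^{-1/4}$.

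Partition the rows and columns according to these balls. On a block with centers $\Phi_0,\Psi_0$, the matrix $T(P)$ is a diagonal scaling of $e^h$, where
$$h=\beta(\Phi(x)-\Phi_0)\cdot(\Psi(y)-\Psi_0),\qquad\gamma_2(h)\le\sqrt\beta .$$
Apply Proposition 1 independently to each block and add the results. This gives a random coupling with mean $T(P)$ and nonnegative rank at most $e^{C\sqrt\beta}$. By concavity of $\mathcal Q$, some outcome has loss at most $\mathcal Q(T(P))$. ∎

### A.4 Proof of Proposition 4

We split $T(P)$ into pieces that are almost of rank one, then compress each piece while preserving its moments. Let $\mathbb B$ be the unit ball of $\mathbb R^d$, and set
$$\Lambda=(M_PM_P^T)^{1/2}+I/d,\qquad\mathcal E=(\beta\Lambda)^{1/2}\mathbb B,\qquad\eta=1/(20d).$$
Then $\operatorname{tr}\Lambda\le2$, $\Lambda\succeq I/d$ and $\|\Lambda^{-1}M_P\|_{\rm op}\le1$. Let $\varphi_{\mu,\Sigma}$ denote the Gaussian density with mean $\mu$ and covariance $\Sigma$.

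**A quadrature rule.** We claim that there are $J\le C^d$ and a family $\mathcal Z$ of at most $(C+C\beta/d^2)^{d/2}$ nodes such that
$$\Big|\frac1J\sum_{z\in\mathcal Z}\varphi_{\mu,\Sigma}(z)-1\Big|\le\eta\qquad\text{for all }\mu\in7\mathcal E,\ I\preceq\Sigma\preceq3I .\tag{5}$$

Start with the translates $\mathbb Z^d+s_k$, for $J=\lceil(2^{d+1}/\eta)^2\rceil$ independent uniform shifts $s_k\in[0,1]^d$. By Poisson summation, the error for every $\mu$ and every $\Sigma\succeq I$ is at most
$$\sum_{w\in\mathbb Z^d\setminus\{0\}}e^{-2\pi^2|w|^2}\Big|\frac1J\sum_ke^{2\pi i\,w\cdot s_k}\Big| .$$
This has expectation at most $2^d/\sqrt J\le\eta/2$. Fix shifts for which it is at most $\eta/2$.

For $|z-\mu|\ge\rho$ and $\Sigma\preceq3I$, we have $\varphi_{\mu,\Sigma}(z)\le2^{d/2}e^{-\rho^2/12}\varphi_{\mu,2\Sigma}(z)$. Taking $\rho=C\sqrt d$, we may therefore discard all nodes outside $7\mathcal E+\rho\mathbb B$, at a further cost of at most $\eta/2$. Placing a unit cube around each remaining node of each translate gives
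$$|\mathcal Z|\le J\operatorname{vol}\big(7\mathcal E+(\rho+\sqrt d)\mathbb B\big)\le C^d\det(\beta\Lambda+dI)^{1/2}\operatorname{vol}\mathbb B\le(C+C\beta/d^2)^{d/2}.$$
The last step uses the AM–GM inequality and $\operatorname{vol}\mathbb B\le(C/d)^{d/2}$.

**Splitting the coupling.** Divide the columns into $d$ groups, on each of which $|y|^2\in[\kappa,\kappa+1/d]$ for some $\kappa$. On one group, put
$$\xi_x=(\beta\Lambda)^{1/2}x,\qquad m_y=4(\beta\Lambda)^{1/2}\Lambda^{-1}M_Py,\qquad\Sigma_y=I+2(|y|^2-\kappa)\Lambda^{-1}.$$
Then $\xi_x\in\mathcal E$, $m_y\in4\mathcal E$ and $I\preceq\Sigma_y\preceq3I$. Since $\Sigma_y$ commutes with $\Lambda$, the point $\mu_{xy}=m_y+\Sigma_y\xi_x$ lies in $7\mathcal E$.

By (1), on this group
$$T(P)(x,y)=u(x)v(y)\exp\big(\xi_x\cdot m_y+\tfrac12\xi_x^T\Sigma_y\xi_x\big)$$
for some positive $u,v$. Split this matrix as $\sum_{z\in\mathcal Z}N_z$, where
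$$N_z(x,y)=T(P)(x,y)\,\frac{\varphi_{\mu_{xy},\Sigma_y}(z)}{\sum_{z'}\varphi_{\mu_{xy},\Sigma_y}(z')}=\frac{u(x)e^{\xi_x\cdot z}\;v(y)\varphi_{m_y,\Sigma_y}(z)}{\sum_{z'}\varphi_{\mu_{xy},\Sigma_y}(z')}.$$
The last numerator has rank one. By (5), the denominator lies in $J[1-\eta,1+\eta]$.

Normalize $N_z$ to mass one, and call its marginals $a',b'$. The cross-ratio argument of Lemma 1 shows that its density with respect to $a'\otimes b'$ is $1+\delta$, where $\delta$ is centered and
$$|\delta|\le\Big(\frac{1+\eta}{1-\eta}\Big)^2-1\le5\eta\le\frac1{2(d+1)} .$$

**Compressing a piece.** Let $V=\operatorname{span}(1,x_1,\dots,x_d,|x|^2)$, viewed as a space of functions on $\mathcal X$. Its $a'$-mean-zero subspace has dimension $D\le d+1$. If $D=0$, then $\delta=0$ and there is nothing to do.

Otherwise take an Auerbach basis $f_1,\dots,f_D$ of this subspace for the $L^1(a')$ norm. By Hahn–Banach, the dual functionals are represented by functions bounded by $1$. Subtracting their means gives functions $g_i$ with mean zero, $|g_i|\le2$, and $\int f_ig_j\,da'=\mathbf 1_{i=j}$.

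Put $h_i(y)=\int f_i(x)\delta(x,y)\,da'(x)$. These functions have $b'$-mean zero, and $|h_i|\le1/(2D)$. By (3),
$$1+\sum_ig_i\otimes h_i=\frac1D\sum_i\Big(1+\frac{g_i}2\otimes2Dh_i\Big)$$
has nonnegative rank at most $2D$. It has the same marginals as $1+\delta$. Each of its columns also has the same integral against every $f\in V$ as the corresponding column of $1+\delta$.

Replace every piece in this way, and let $P'$ be the sum. Its nonnegative rank is at most $2d(d+1)|\mathcal Z|$, as required. Every row of $A$ belongs to $V$, so $AP'=AT(P)$. This implies $T(P')=T(T(P))$. Using the identity twice, together with the symmetry of $A$, gives $\operatorname{tr}(P'^TAP'B)=\operatorname{tr}(T(P)^TA\,T(P)B)$, so the losses agree. ∎

### A.5 Two lemmas for the lower bounds

From now on $B=A$ and $b=a$. Write $A_x$ for a row of $A$, and $\|\cdot\|_a$ for the $L^2(a)$ norm.

**Lemma 3.** *Every $P_t$ is symmetric positive semidefinite, and*
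$$P_{t+1}(x,y)\le\sqrt{a_xa_y}\,e^{-\beta D_t(x,y)/2},\qquad D_t(x,y):=(A_x-A_y)^TP_t(A_x-A_y).\tag{6}$$
*For any vector $v$ and set $E$, with $w=v\mathbf 1_E$ and $(X,Y)\sim P_t$,*
$$v^TP_tv\ge\|w\|_a^2-2\,\mathbb E\big[|w(X)|\,|v(Y)-v(X)|\big].\tag{7}$$

*Proof.* If $P_t\succeq0$, then $e^{\beta AP_tA}\succeq0$ by the Schur product theorem. Its scaling is symmetric by uniqueness, so $P_{t+1}\succeq0$. Moreover,
$$P_{t+1}(x,y)^2=P_{t+1}(x,x)P_{t+1}(y,y)e^{-\beta D_t(x,y)},$$
and $P_{t+1}(x,x)\le a_x$. This proves (6).

Positive semidefiniteness gives $v^TP_tv\ge2w^TP_tv-w^TP_tw$. Now use $w^TP_tw\le\|w\|_a^2$ and $w^TP_tv=\|w\|_a^2+\mathbb E[w(X)(v(Y)-v(X))]$. ∎

**Lemma 4.** *If a coupling $P$ has ordinary rank at most $r$, then $P(E)\le\sqrt{r\,(a\otimes a)(E)}$ for every set $E$ of pairs.*

*Proof.* The matrix $P(x,y)/\sqrt{a_xa_y}$ has operator norm at most one and rank at most $r$. Hence the density satisfies $\|p\|_2^2\le r$. Apply Cauchy–Schwarz. ∎

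### A.6 Proof of Proposition 5

**Construction.** Let $\delta=1/288$, and let $\kappa>0$ be a small absolute constant. Take disjoint sets $S_1,S_2,S_3$ of sizes
$$k=\lfloor\beta^{1/4}\rfloor,\qquad\ell=\lfloor\beta\rfloor,\qquad N=\lfloor e^{\kappa\beta}\rfloor .$$
Give each set mass $1/3$, spread uniformly, and identify $S_1$ with $\{1,\dots,k\}$. Put $A=(3+G)/4$, where $G$ is symmetric with diagonal $-3$ and has the following off-diagonal entries.

- On $S_1\times S_1$, $G=1$.
- For $i\in S_1$ and $z\in S_3$, $G(i,z)=(k+i)/(2k)$.
- Entries with an index in $S_2$ are independent fair signs, up to symmetry.
- For $z,z'\in S_3$, $G(z,z')=-3\,\omega_z\cdot\omega_{z'}/\ell$, where $\omega_z=(G(z,j))_{j\in S_2}$.

For small $\kappa$, Hoeffding's inequality and a union bound show that the following hold with probability tending to one as $\beta\to\infty$. Fix such an outcome.

- **(a)** For $i\in S_1$, $|\sum_{j\in S_2}G(i,j)|\le\ell^{2/3}$.
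- **(b)** For all $x\ne y$, both $|\sum_{j\in S_2\setminus\{x\}}G(x,j)|$ and $|\sum_{j\in S_2\setminus\{x,y\}}G(x,j)G(y,j)|$ are at most $\delta\ell$.
- **(c)** On the columns $S_1$, each row of $S_2$ has at least $k/3$ negative entries, and any two such rows differ in at least $k/3$ places.

The off-diagonal entries of $A$ lie in $[1/2,1]$ and its diagonal is zero, so $A$ is a metric. Rows indexed by $S_3$ are affine functions of $\omega_z$, including their diagonal entries. Hence $\operatorname{rank}A\le k+2\ell+1=O(\log n)$.

**The iterates.** The constants $c$ in this step do not depend on $\kappa$. Let $\deg(x)=3(Ga)(x)$, so that $D_0(x,y)=(\deg x-\deg y)^2/144$. By (a), for $i\in S_1$,
$$\deg(i)=1-\frac4k+\frac{k+i}{2k}+o(1/k)\ge\frac32-o(1).$$
By (b) and (c), the degree is at most $4/3+\delta$ on $S_2$, and at most $1+4\delta$ on $S_3$. Thus $D_0\ge c/k^2$ between distinct points of $S_1$, and $D_0\ge c$ between $S_1$ and its complement. By (6), for small $\kappa$,
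$$P_1(X\in S_1,\ Y\ne X)\le ke^{-c\beta/k^2}+ne^{-c\beta}=o(1).$$

Applying (7) with $v=A_x-A_y$ gives
$$D_t(x,y)\ge\|(A_x-A_y)\mathbf 1_E\|_a^2-4P_t(X\in E,\ Y\ne X).\tag{8}$$

Take $E=S_1$, $x\in S_2$ and $y\ne x$. The first term in (8) is at least $c$. For $y\in S_2$ this follows directly from (c). For other $y$, use (c) and the bound $G(y,i)\ge1/2$ for $i\in S_1\setminus\{y\}$. So (6) gives $P_2(X\in S_2,\ Y\ne X)\le ne^{-c\beta}$.

Now take $E=S_2$. By (b), the first term in (8) is at least $c$ for all $x\ne y$. By induction, $P_t(X\ne Y)\le ne^{-c\beta}$ for all $t\ge3$. Finally, $\mathcal Q(P_t)\le2P_t(X\ne Y)$, which proves the first claim for small $\kappa$.

**The minimizers.** Comparison with the diagonal coupling shows that every entropic minimizer has loss at most $\varepsilon\log n\le4\kappa+o(1)$. This is below $1/1000$ for small $\kappa$.

**Low-rank couplings.** Let $P$ have rank at most $r$. Define the test function
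$$W(x,x')=\mathbf 1[x\in S_3,\ x'\in S_2]\,G(x,x').$$
Then $\mathbb EW(X,X')^2=\mathbb E[W(X,X')G(X,X')]=1/9$. Put $v_y(j)=\mathbb E[G(y,Y')\mid X'=j]$ for $j\in S_2$, so that $|v_y(j)|\le3$. By independence of the two pairs,
$$\mathbb E[W(X,X')G(Y,Y')]=\tfrac13\,\mathbb E\big[\mathbf 1_{X\in S_3}\,\omega_X\cdot v_Y/\ell\big].$$

Fix $y$, and suppose that $m$ points $z\in S_3$ satisfy $\omega_z\cdot v_y\ge\ell/4$. Summing over them and using (b) gives $m/4\le3\sqrt{m+\delta m^2}$, so $m\le288$. The event $\{X\in S_3,\ \omega_X\cdot v_Y\ge\ell/4\}$ therefore has product measure at most $96/N$. By Lemma 4,
$$\mathbb E[W(X,X')G(Y,Y')]\le\frac1{36}+\sqrt{96r/N}\le\frac1{18}$$
whenever $r\le cn$. Cauchy–Schwarz now gives
$$\frac1{18}\le\mathbb E\big[W(X,X')\big(G(X,X')-G(Y,Y')\big)\big]\le\frac43\sqrt{\mathcal Q(P)} .$$
Hence $\mathcal Q(P)\ge1/576$. ∎

### A.7 Proof of Proposition 6

**Construction.** Note that $q=\lfloor\sqrt\beta/d\rfloor$, which exceeds any prescribed constant when $d^2\varepsilon$ is small. Put mass $1/2$ uniformly on a centered cubic grid $\mathcal G$ with $q^d$ points and spacing $h=1/(2q\sqrt d)$. Its points satisfy $|x|^2\le1/16$.

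Set $\rho_j^2=1/8+j/(16d)$ for $1\le j\le2d$. For each $i\le d$, add the anchors $\rho_{2i-1}e_i$ and $-\rho_{2i}e_i$. Give this pair total mass $1/(2d)$, divided so that its barycenter is zero. Each anchor then has mass in $[1/(5d),1/(3d)]$.

The measure is centered and lies in the ball of radius $1/2$. Its covariance satisfies $I/(16d)\preceq\Sigma\preceq I/(6d)$, and the anchors alone supply the lower bound.

Let $s=\beta/(32d)$. Bounding each one-dimensional sum by its maximum plus an integral gives, for every $\mu\in\mathbb R^d$,
$$\sum_xe^{-s|x-\mu|^2}\le2d+\big(1+h^{-1}\sqrt{\pi/s}\big)^d\le2d+22^d\le C^d .\tag{9}$$

**Two bounds on the loss.** For any self-coupling, centering gives
$$\mathcal Q(P)=2\,\mathbb E(|X|^2-|Y|^2)^2+4\,\mathbb E(X\cdot X'-Y\cdot Y')^2 .$$
Writing $X\cdot X'-Y\cdot Y'=(X-Y)\cdot X'+Y\cdot(X'-Y')$ and using $\Sigma\preceq I/(6d)$, we obtain
$$\mathcal Q(P)\le C\,\mathbb ED_*(X,Y),\qquad D_*(x,y):=(|x|^2-|y|^2)^2+\frac{|x-y|^2}{8d}.\tag{10}$$

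For a lower bound, let $m(Y)=\mathbb E[X\mid Y]$ and $\Sigma_m=\mathbb E[m(Y)m(Y)^T]\preceq\Sigma$. Then
$$\|M_P\|_F^2=\mathbb E\big[(m(Y)\cdot m(Y'))(Y\cdot Y')\big]\le\tfrac12\big(\|\Sigma_m\|_F^2+\|\Sigma\|_F^2\big).$$
Since $\mathbb E(X\cdot X'-Y\cdot Y')^2=2\|\Sigma\|_F^2-2\|M_P\|_F^2$, it follows that
$$\mathcal Q(P)\ge4\operatorname{tr}\big((\Sigma-\Sigma_m)(\Sigma+\Sigma_m)\big)\ge\frac1{4d}\,\mathbb E|X-m(Y)|^2 .\tag{11}$$
This is an analogue for couplings of Theorem 4.3 of Beier and Eckstein (2026).

**The iterates.** Expanding the definition of $D_t$ gives
$$D_t(x,y)=(|x|^2-|y|^2)^2+4(x-y)^TM_{P_t}(x-y),\qquad M_{P_t}\succeq0 .$$
Use only the first term in (6). For every anchor $x$ and every $t\ge1$,
$$P_t(Y\ne x\mid X=x)\le4\sum_{j\ge1}e^{-\beta j^2/(512d^2)}+\sqrt{3dq^d}\,e^{-\beta/512}\le\frac1{200}.$$
The last inequality holds because $\beta/d^2$ is large and $q^d\le e^{\sqrt\beta}$.

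Apply (7) to $v(x)=\theta\cdot x$, with $E$ the set of anchors. Here $\|w\|_a^2\ge|\theta|^2/(16d)$ and $\|v\|_a^2\le3\|w\|_a^2$. By Cauchy–Schwarz,
$$\theta^TM_{P_t}\theta\ge\|w\|_a^2-\frac4{\sqrt{200}}\|w\|_a\|v\|_a\ge\frac{|\theta|^2}{32d}.$$
Thus $D_t\ge D_*$ for all $t\ge1$. For $t\ge2$, inequalities (6) and (9), together with $\sqrt{a_xa_y}\le(a_x+a_y)/2$, give
$$\mathbb E_{P_t}e^{\beta D_*/4}\le\sum_{x,y}\sqrt{a_xa_y}\,e^{-s|x-y|^2}\le C^d .$$
Jensen's inequality and (10) yield $\mathcal Q(P_t)\le Cd\varepsilon$.

**The minimizers.** Let $P$ be an entropic minimizer, and let $H$ denote Shannon entropy. Comparison with the diagonal coupling gives $\mathcal Q(P)\le\varepsilon H(X\mid Y)$. Gibbs' inequality and (9) give
$$H(X\mid Y)\le s\,\mathbb E|X-m(Y)|^2+Cd .$$
Since $\varepsilon s=1/(8d)$, inequality (11) yields $\mathcal Q(P)\le\mathcal Q(P)/2+Cd\varepsilon$, which is the required bound.

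**Low-rank couplings.** For $\rho\ge1/q$, a volume comparison shows that any ball of radius $\rho$ contains at most $(C_1\rho q)^d$ points of $\mathcal G$, where $C_1$ is an absolute constant. Take $\rho=r^{-1/d}/(16C_1)$. The assumed bound on $r$ ensures that $\rho\ge1/q$.

The event $\{X\in\mathcal G,\ |X-m(Y)|\le\rho\}$ has product measure at most $(C_1\rho)^d\le1/(16r)$. If $P$ has rank at most $r$, Lemma 4 bounds its probability under $P$ by $1/4$. Since $\mathcal G$ has mass $1/2$, we get $\mathbb E|X-m(Y)|^2\ge\rho^2/4$. By (11), $\mathcal Q(P)\ge c\,r^{-2/d}/d$. ∎
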